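# A SHORT PROOF THAT LINEAR FEASIBILITY PROBLEMS GIVEN BY SEPARATION ORACLES ARE POLYNOMIALLY SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubanov proved, without using volumes, that a nonzero vector in a full-dimensional rational polyhedral cone given by a separation oracle can be found in polynomial oracle time. We give a simpler proof, based on a different algorithm. It keeps a vector $v$ and a matrix $M$, queries the point $M^{-1}v$, multiplies the violated row by a power of two to obtain a vector $a$, and adds $a$ to $v$ and $aa^T$ to $M$. From time to time $v$ is reset to zero. The analysis consists of one short lemma and Hadamard's inequality. The numbers stay of polynomial size in exact arithmetic, so nothing has to be rounded. The bound on the number of oracle calls is better than Chubanov's by a factor of at least the order of the dimension.

## 1. Introduction

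Let $K=\{x\in\mathbb R^n: Ax\ge \mathbf 0\}$ be a full-dimensional cone, where the rational matrix $A$ is accessible only through an oracle that returns violated rows. Let $\delta$ be the largest absolute value of a determinant formed by $n$ vectors of $K$ of norm at most one, and put $\ell=1+\log_2(1/\delta)$. Chubanov [4, Theorem 2.1] showed that a nonzero vector of $K$ can be found with $O(n^3\ell)$ oracle calls and $O((n^5+n^3T)\ell)$ arithmetic operations, where $T$ is the cost of approximately normalizing a row. (The term $1$ in $\ell$ is implicit there.) He also showed that the numbers can be kept of polynomial size [4, Corollary 2.1]. We prove both statements for a simpler algorithm.

The method of [4] alternates two procedures. The first runs von Neumann's algorithm, with Carathéodory reductions, until it finds a direction in which the cone is thin. The second dilates the space in that direction. Both the direction and the iterates are rounded, and the errors have to be estimated.

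The simplest earlier proofs of this kind that we know are those of Dadush, Végh and Zambelli [5] and of Hoberg and Rothvoss [7]. They also alternate two procedures: a first-order method finds a short convex combination of normalized rows, and then a matrix of higher rank, built from that combination, is added to the matrix defining the norm. For a cone of width $\rho$, the oracle version in [5] makes $O(n^3\log(1/\rho))$ calls. These analyses count operations on real numbers and normalize the rows exactly, so the growth of the numbers remains a separate question. The ellipsoid method needs only one loop, but its standard polynomial implementation rounds each ellipsoid and enlarges it to absorb the error [6].

Our update rule comes from online learning. It is that of the second-order perceptron of Cesa-Bianchi, Conconi and Gentile [3], in the form used by Sakaue [8] for contextual recommendation. The bound on $v^TM^{-1}v$ below is essentially theirs. Bounding a sum of squares of nonnegative slacks by the sum of the slacks is a step found in [5, 7, 8]. Rows are normalized in the current dual norm in [5, 7], and Cai et al. [2] use a related self-normalized rank-one update to bound regret. Writing an enclosing ellipsoid in terms of weights on the constraints goes back to Burrell and Todd [1]. The final use of $\delta$ and Hadamard's inequality is taken from [4].

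What we add is the following.

- If each row is scaled to have squared dual norm of order $1/n$, and $v$ is reset after every $\Theta(n^2)$ steps, the second-order perceptron needs no separate rescaling procedure. The proof uses no convex combinations, line searches, thin directions or volumes. For full-dimensional $K$ it gives $O(n^2+n\log(1/\delta))$ oracle calls.
- The scaling factors can be powers of two. Then $M$ and $v$ are plain sums built from the original rows and these powers, and a direct estimate of their sizes replaces the whole rounding analysis.

## 2. Algorithm

The problem is to find a solution of

$$Ax\ge\mathbf 0,\qquad x\ne\mathbf 0. \tag{2.1}$$

Given $x$, the oracle either confirms that $x\in K=\{x:Ax\ge \mathbf 0\}$ or returns a row $A_i$ with $A_ix<0$. The number of rows is arbitrary, and the rows need not be normalized.

For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. For a positive definite $M$ we write $\|x\|_M=\sqrt{x^TMx}$. We use the Cauchy–Schwarz inequality $|a^Tx|\le\|a\|_{M^{-1}}\|x\|_M$ and the standard rank-one formulas

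$$\det(M+aa^T)=(1+\|a\|_{M^{-1}}^2)\det M,\qquad (M+aa^T)^{-1}=M^{-1}-\frac{M^{-1}aa^TM^{-1}}{1+\|a\|_{M^{-1}}^2}. \tag{2.2}$$

The second formula shows that adding $aa^T$ to $M$ can only decrease the norm $\|\cdot\|_{M^{-1}}$. Throughout,

$$\varepsilon=\frac1{32n},\qquad N=256n^2,\qquad\text{so that}\qquad \varepsilon\sqrt N=\frac12,\qquad \frac{N\varepsilon}{4}=2n .$$

**Lemma 2.1.** *Let $M_0$ be positive definite and $v_0=\mathbf 0$. For $j=1,\dots,N$, let $M_j=M_{j-1}+a_ja_j^T$ and $v_j=v_{j-1}+a_j$, where $a_j^T$ is a positive multiple of a row of $A$ such that*

$$a_j^TM_{j-1}^{-1}v_{j-1}\le0,\qquad \frac\varepsilon4<a_j^TM_{j-1}^{-1}a_j\le\varepsilon. \tag{2.3}$$

*Then*

$$\det M_N\ge4^n\det M_0\qquad\text{and}\qquad \|x\|_{M_N}^2\le2\|x\|_{M_0}^2\quad\text{for all }x\in K.$$

*Proof.* By (2.2) and (2.3), each step multiplies the determinant by at least $1+\varepsilon/4\ge2^{\varepsilon/4}$. So the $N$ steps multiply it by at least $2^{2n}$.

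Write $M=M_N$. The dual norms only decrease, so $\|a_j\|_{M^{-1}}^2\le\varepsilon$ for all $j$. For the same reason, and because the cross term is nonpositive by (2.3),

$$\|v_j\|_{M_j^{-1}}^2\le\|v_{j-1}+a_j\|_{M_{j-1}^{-1}}^2\le\|v_{j-1}\|_{M_{j-1}^{-1}}^2+\varepsilon .$$

Hence $\|v_N\|_{M^{-1}}^2\le N\varepsilon$. For $x\in K$ all the numbers $a_j^Tx$ are nonnegative, and their sum is $v_N^Tx$. Applying Cauchy–Schwarz twice, we get

$$\|x\|_M^2-\|x\|_{M_0}^2=\sum_{j=1}^N(a_j^Tx)^2\le\Big(\max_j a_j^Tx\Big)\,v_N^Tx\le\sqrt\varepsilon\,\|x\|_M\cdot\sqrt{N\varepsilon}\,\|x\|_M=\frac12\|x\|_M^2 .$$

This is the second inequality. ∎

The algorithm produces exactly such sequences.

**Algorithm 2.1.**

Input: A limit $t$ on the number of rounds, possibly $t=\infty$.
Output: A solution of (2.1), or a report that $t$ rounds have been completed.

0. Set $M:=I$.
1. (A *round*.) Set $v:=\mathbf 0$ and perform the following iteration $N$ times.
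   - (a) Call the oracle at $x=M^{-1}v$, or at the all-one vector if $v=\mathbf 0$. If the point is feasible, return it.
   - (b) Otherwise let $A_i$ be the violated row. Set $a:=2^pA_i^T$, with the integer $p$ chosen so that $\varepsilon/4<a^TM^{-1}a\le\varepsilon$.
   - (c) Set $M:=M+aa^T$ and $v:=v+a$.
2. If $t$ rounds have been completed, stop. Otherwise go to Step 1, keeping $M$.

**Remark 2.1.** A violated row is nonzero, so $q=A_iM^{-1}A_i^T$ is positive, and $p=\lfloor\log_4(\varepsilon/q)\rfloor$. This *normalization* amounts to comparing the binary lengths of the numerator and the denominator of $\varepsilon/q$, followed by $O(1)$ shifts and comparisons. Following [4], we let $T$ bound the cost of one normalization. If $M^{-1}$ is updated by (2.2), an iteration takes one oracle call and $O(n^2+T)$ arithmetic operations.

Let $X^*$ maximize $|\det X|$ over the $n\times n$ matrices whose columns lie in $K$ and have Euclidean norm at most one. Put $\delta=|\det X^*|$. Then $\delta\le1$, and $\delta>0$ exactly when $K$ is full-dimensional.

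**Theorem 2.1.** *If $K$ is full-dimensional, then Algorithm 2.1 with $t=\infty$ finds a solution of (2.1) in at most*

$$256n^2+512\,n\log_2(1/\delta)$$

*calls to the separation oracle and*

$$O\big((n^2+T)(n^2+n\log(1/\delta))\big)$$

*arithmetic operations. In particular, it meets the bounds $O(n^3\ell)$ and $O((n^5+n^3T)\ell)$ of [4], where $\ell=1+\log_2(1/\delta)$.*

*Proof.* Every queried point is nonzero, so a returned point solves (2.1). In Step 1(b) we have $a^TM^{-1}v\le0$, either because $v=\mathbf 0$ or because the row is violated at $M^{-1}v$. Thus Lemma 2.1 applies to every completed round.

After $s$ completed rounds, $\det M\ge4^{ns}$, and every column $x$ of $X^*$ satisfies $x^TMx\le2^s$. By Hadamard's inequality, the determinant of a positive semidefinite matrix is at most the product of its diagonal entries. Therefore

$$4^{ns}\delta^2\le\det\big((X^*)^TMX^*\big)\le2^{ns},$$

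that is,

$$s\le\frac2n\log_2(1/\delta). \tag{2.4}$$

So there are at most $N\big(1+\frac2n\log_2(1/\delta)\big)$ iterations. Remark 2.1 gives the number of operations. ∎

**Corollary 2.1.** *Suppose that $K$ is either full-dimensional or equal to $\{\mathbf 0\}$, and that we are given an integer $L\ge1$ such that the numerators and denominators of the entries of $A$ are at most $2^L$ in absolute value. Then Algorithm 2.1 with $t=2n^2(L+2)+1$ either solves (2.1) or, by completing $t$ rounds, shows that (2.1) is infeasible. It makes $O(n^4L)$ oracle calls. The sizes of the queries and the number of bit operations outside the oracle are polynomial in $n$ and $L$. In particular, a polynomial-time oracle yields a polynomial-time algorithm.*

*Proof.* Suppose that $K$ is full-dimensional. Then the polytope $K\cap[-1,1]^n$ has $n$ linearly independent vertices. Clearing denominators in each row of $A$ gives integers of absolute value at most $2^{nL}$. By Cramer's rule, each vertex is an integer vector divided by a positive integer not exceeding $n!\,2^{n^2L}\le2^{n^2(L+1)}$. Dividing the $n$ vertices by $n$ puts them in the unit ball, so

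$$\delta\ge n^{-n}\,2^{-n^3(L+1)}\ge2^{-n^3(L+2)} .$$

By (2.4), fewer than $t$ rounds can be completed. This proves correctness, and there are at most $k=tN=O(n^4L)$ iterations.

Now consider the sizes of the numbers. In Step 1(b) we have $a^TM^{-1}a\le1$, so Cauchy–Schwarz gives $aa^T\preceq M$. Hence $I\preceq M\preceq2^kI$ throughout the run, and every vector $a$ satisfies

$$\varepsilon/4<a^TM^{-1}a\le\|a\|^2\le2^k\,a^TM^{-1}a\le2^k .$$

The norm of a nonzero row of $A$ lies between $2^{-L}$ and $\sqrt n\,2^L$. So the exponent in $a=2^pA_i^T$ satisfies $|p|=O(k+L+\log n)$, and every $a$ has polynomial size.

The vector $v$ and the matrix $M-I$ are sums of at most $k$ terms $a$ and $aa^T$, respectively, so they have polynomial size. By Cramer's rule, so does $M^{-1}$, whose entries we keep in lowest terms. All other numbers in an iteration, including the query, are obtained from $M^{-1}$, $v$, $A_i$, $\varepsilon$ and $2^p$ by a constant number of matrix and scalar operations. They therefore have polynomial size as well. ∎

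The proof is now complete. The last two remarks serve only to compare the bounds with earlier ones.

**Remark 2.2.** In [4], $T$ refers to normalizing a vector, while here it refers to a scalar $q$. The comparison does not depend on this difference, because $T$ can be removed from the count of arithmetic operations. The proof of Theorem 2.1 allows any positive multiplier in Step 1(b) that gives $\varepsilon/4<a^TM^{-1}a\le\varepsilon$, and one can be found as follows.

In $O(n^3)$ operations, factor $M=C\operatorname{diag}(\lambda)C^T$ with $C$ unit lower triangular. Here
$$\lambda_j=\min\{x^TMx:\ x_j=1,\ x_{j+1}=\dots=x_n=0\},$$
so an iteration multiplies $\lambda_j$ by a factor in $[1,2]$. Positive numbers $\sigma_j$ with $\sigma_j^2\le\lambda_j<4\sigma_j^2$ can thus be maintained with at most one doubling each per iteration.

Let $u=C^{-1}A_i^T$ and $\beta=\max_j|u_j|/\sigma_j$. Then $q=\sum_ju_j^2/\lambda_j$ lies in $(\beta^2/4,\,n\beta^2]$, so $O(\log 2n)$ halvings of $A_i^T/\beta$ give a suitable $a$. This variant needs $O(n^5+n^4\log(1/\delta))$ arithmetic operations and comparisons in total. Corollary 2.1 concerns the original version, with powers of two.

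**Remark 2.3.** Suppose that $K$ contains a ball of radius $\rho\le1$ centered at a unit vector $z$. Extend $z$ to an orthonormal basis $z,u_2,\dots,u_n$. The columns $z$ and $(z+\rho u_j)/2$, $j=2,\dots,n$, show that $\delta\ge(\rho/2)^{n-1}$. Algorithm 2.1 therefore makes $O(n^2\log(2/\rho))$ oracle calls. This saves a factor of $n$ over [5] and matches the usual bound for the ellipsoid method.

## References

[1] Burrell, B. P., and Todd, M. J. 1985. The ellipsoid method generates dual variables. *Mathematics of Operations Research* **10**, 688–700.

[2] Cai, Y., Gupta, A., Gupta, V., Guruganesh, G., Jiang, Y., Liaw, C., Mehta, A., Paes Leme, R., Velegkas, G., and Wang, D. 2026. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.

[3] Cesa-Bianchi, N., Conconi, A., and Gentile, C. 2005. A second-order perceptron algorithm. *SIAM Journal on Computing* **34**, 640–668.

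[4] Chubanov, S. 2017. A polynomial algorithm for linear feasibility problems given by separation oracles. *Optimization Online*, 2017/01/5838.

[5] Dadush, D., Végh, L. A., and Zambelli, G. 2016. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427.

[6] Grötschel, M., Lovász, L., and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[7] Hoberg, R., and Rothvoss, T. 2016. An improved deterministic rescaling for linear programming algorithms. arXiv:1612.04782.

[8] Sakaue, S. 2026. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826.
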